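# Saturation in Nested Nonparametric Instrumental Variable Regression Is Unavoidable, Except at Source Exponent Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known mean square rates for nested nonparametric instrumental variable regression (nested NPIV) stop improving once the source exponent $\beta$ passes one. Such saturation is usually attributed to ridge regularization. We show that, under the assumptions stated by Meza and Singh, it binds every estimator, except at one value of $\beta$. The minimax exponent of each equation equals theirs at every $\beta\ne2$, and it jumps from $1/2$ to $2/3$ at the isolated point $\beta=2$. With finite dimensional classes, the minimax mean square error is $n^{-4/9}$, up to logarithms, when both source exponents equal $2$. It is $n^{-1/4}$ when both equal $1.99$, $2.01$ or $100$. This follows from a general rule, which gives the minimax exponent for any finite list of spectral transforms of the solution that the classes are assumed to contain. We also show that any regular model with a first order source condition can be made well posed without changing its minimax risk.

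## 1 Introduction and related work

Proxy methods for mediation and for time varying treatments lead to a pair of inverse problems,
$$\mathbb E\{g_0(A)\mid C'\}=\mathbb E(Y\mid C'),\qquad \mathbb E\{h_0(B)\mid C\}=\mathbb E\{g_0(A)\mid C\}.$$
Meza and Singh (2025) gave the first mean square rates for $h_0$ over general function classes. Their source condition is $h_0=(T^*T)^{\beta_h/2}w_h$, where $T$ is the conditional expectation operator and the source element $w_h$ lies in the hypothesis class. A similar condition is placed on $g_0$. With critical radius $\delta_n$, their rate is
$$\delta_n^{2\,\mathrm{well}(\beta_g)\,\mathrm{well}(\beta_h)},\qquad \mathrm{well}(\beta)=\frac{\min(\beta,1)}{\min(\beta,1)+1}.$$

The rate is constant for $\beta\ge1$, which they liken to the saturation of ridge regression. In classical inverse problems, saturation belongs to the method. Better methods attain the exponent $\beta/(\beta+1)$ for every $\beta$, even with a small operator norm error in $T$ (Plato and Vainikko, 1990; Engl et al., 1996). We ask whether a better method exists here.

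**Contributions.** Our main result is that, in the worst case over classes with critical radius $\delta_n$, the minimax mean square error is $\delta_n^{2r(\beta_g)r(\beta_h)}$ up to a logarithmic factor, where
$$r(\beta)=\begin{cases}\beta/(\beta+1)&\text{if }\beta\le1\text{ or }\beta=2,\\ 1/2&\text{otherwise.}\end{cases}\tag{1}$$
Under relative well posedness it is $\delta_n^{2r(\beta_h)}$. Thus the function $\mathrm{well}$ can be improved at exactly one point. The lower bound uses histogram classes, and it survives point identification.

Second, we explain the exception. Suppose the class contains $\phi(T^*T)h_0$ for finitely many functions $\phi$. What matters is the length of the run $1,\lambda^{-1},\dots,\lambda^{-m}$ in their linear span. The source exponent helps up to $2m+1$ and no further.

Third, we show that saturation is not confined to specially chosen classes. Take any model with a first order source condition and mild regularity. One additional regressor makes the operator surjective with a bounded generalized inverse, so that every source condition holds. The target and the minimax risk stay exactly the same.

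**Related work.** For a single equation, Bennett et al. (2023a,b) obtain the exponent $1/2$ at $\beta=1$. Bennett et al. (2023b) reach $\beta/(\beta+2)$ by iterating ridge regularization, and more under a comparison between supremum and mean square norms. They assume that the class contains the population iterates, as do Tan and Syrgkanis (2026). Li et al. (2024) and Ghassami et al. (2025) pass $1/2$ with the help of a model for the conditional density or an estimate of the operator. Our lower bound shows that some such addition is necessary when $\beta\neq2$. At $\beta=2$, where $\beta/(\beta+2)$ is still $1/2$, we obtain $2/3$ without one.

Existing minimax bounds for NPIV, such as those of Chen and Reiss (2011) and Meunier et al. (2024), hold the operator fixed and so cannot detect saturation. The value $\beta=2$ has served as a sufficient condition for consistency or inference (Ai and Chen, 2007; Bennett et al., 2022). To our knowledge, it has not been shown to be statistically better than larger values.

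Two of our tools have precedents. Minimizing a norm over approximate solutions is the classical residual method, versions of which appear in Bennett et al. (2023a,b). Concealing structure in the fine digits of a regressor is familiar from Robins and Ritov (1997), Canay et al. (2013) and Shah and Peters (2020). The main new step is to design the concealed part of the operator so that the source element itself stays in a simple class.

**Structure.** Section 2 states the assumptions and gives examples. Section 3 defines the estimator. Section 4 gives matching upper and lower bounds. Section 5 treats arbitrary models. Proofs are in the appendices.

## 2 Source conditions and examples

We observe $n\ge3$ independent copies of a Euclidean random vector $W=(Y,A,B,C,C')$ with $|Y|\le1$. Write
$$Sg=\mathbb E\{g(A)\mid C'\},\qquad Ug=\mathbb E\{g(A)\mid C\},\qquad Th=\mathbb E\{h(B)\mid C\}.$$
The functions $g_0$ and $h_0$ are the minimal norm solutions of $Sg=\mathbb E(Y\mid C')$ and $Th=Ug_0$. The population and empirical $\mathbb L_2$ norms are $\|\cdot\|$ and $\|\cdot\|_n$, and $\mathbb E_n$ is the sample mean.

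The analyst has hypothesis classes $\mathcal G,\mathcal H$ of functions of $A,B$, and test classes $\mathcal F',\mathcal F$ of functions of $C',C$. Each contains zero and is uniformly bounded by three. We take measurability of suprema and selections for granted. Let
$$\mathcal D=\{Y\}\cup(\mathcal G-\mathcal G)\cup(\mathcal H-\mathcal H)\cup(\mathcal F'-\mathcal F')\cup(\mathcal F-\mathcal F).$$

**Assumption 1 (Critical radius).** Let $\mathcal Q=\{cff':f,f'\in\mathcal D,\ c\in[0,1]\}$. For some $\delta_n$ with $\log(n)/n\le\delta_n^2\le1$ and independent random signs $\varepsilon_i$,
$$\mathbb E\sup_{q\in\mathcal Q,\ \|q\|\le\delta_n}\Big|\frac1n\sum_{i=1}^n\varepsilon_iq(W_i)\Big|\le\delta_n^2.$$

**Assumption 2 (Closedness).** $S\mathcal G\subset\mathcal F'$ and $T\mathcal H\subset\mathcal F$.

These are convenient versions of the conditions in Meza and Singh (2025). Assumption 1 uses products of differences, where they use products of the classes. Their closedness condition implies ours once each test class is replaced by its difference class. Our hard instances satisfy both versions of both conditions.

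A source condition with $w_h\in\mathcal H$ says two things: $h_0$ is smooth, and a certain transform of $h_0$ is simple. We record them separately.

A *filter* is a real analytic function on $(0,1]$. A finite set $\Phi$ of filters has *depth* $m\ge0$ if it contains $1,\lambda^{-1},\dots,\lambda^{-m}$ and its span does not contain $\lambda^{-m-1}$. Every finite set containing $1$ has a depth after we add finitely many elements of its span.

A *profile* is a pair $(\beta,\Phi)$, where $\beta>0$ and $\Phi$ has some depth $m$. When $\beta<2m+1$, we require $\lambda^{\beta/2}\phi(\lambda)$ to be bounded for each $\phi\in\Phi$, so that the filters imply no more smoothness than $\beta$ records. In particular $\beta\ge2m$. Define
$$\bar\beta=\min(\beta,2m+1),\qquad r=\frac{\bar\beta}{\bar\beta+1}.\tag{2}$$
Fix one profile for each equation, with exponents $r_g$ and $r_h$.

**Assumption 3 (Source).** $h_0=(T^*T)^{\beta_h/2}w_h$ with $\|w_h\|\le1$. For every $\phi\in\Phi_h$, the function $\phi(T^*T)h_0$ exists and lies in $\mathcal H$. The same holds for $(g_0,S,\beta_g,\Phi_g,\mathcal G)$.

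**Example 1 (Power source condition).** The condition of Meza and Singh, together with $h_0\in\mathcal H$, corresponds to $\Phi=\{1,\lambda^{-\beta/2}\}$. The depth is one if $\beta=2$ and zero otherwise. Hence (2) reduces to (1).

**Example 2 (General source condition).** Suppose $h_0=\varphi(T^*T)w$ with $h_0,w\in\mathcal H$, where $\varphi$ is analytic and $0<\varphi(\lambda)\le\lambda^{1/2}$. The profile $(1,\{1,1/\varphi\})$ has depth zero unless $\varphi(\lambda)=\lambda/(a+b\lambda)$. So $r=1/2$ even for $\varphi(\lambda)=e^{-1/\lambda}$.

**Example 3 (Many source elements).** Let $\beta=100$, and suppose the class contains the source elements of orders $0,1,3,4,\dots,100$. Then $r=1/2$. Adding the element of order two gives $r=100/101$.

We also consider the following condition of Meza and Singh.

**Assumption 4 (Relative well posedness).** For some $\Lambda\ge1$ and all $\mu>0$, $\|(S^*S+\mu I)^{-1}U^*U\|_{\rm op}\le\Lambda$.

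Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the profiles, on $\Lambda$, and on the tuning constants below.

## 3 An estimator over general spaces

The relation $h_0=T^*Tw$ is itself a pair of conditional moment restrictions: $\mathbb E\{w(B)-u(C)\mid C\}=0$ and $\mathbb E\{u(C)-h_0(B)\mid B\}=0$. We add $m$ such pairs to the problem and regularize only the last unknown.

Let $\mathcal V_j=\mathcal H$ for even $j$ and $\mathcal V_j=\mathcal F$ for odd $j$.

**Algorithm 1 (One equation).** The inputs are an outcome $R\in\mathcal D$, a depth $m$, a tolerance $\eta\in[\delta_n,1]$ and a constant $\kappa$. Put $v_{-1}=R$. Call $(v_0,\dots,v_{2m})\in\mathcal V_0\times\dots\times\mathcal V_{2m}$ feasible if
$$|\mathbb E_n\{(v_{j+1}-v_j)f\}|\le\kappa\eta(\|f\|_n+\eta)\quad\text{for all }f\in\mathcal V_j-\mathcal V_j,\quad j=-1,\dots,2m-1.$$
Among feasible tuples, minimize $\|v_{2m}\|_n^2$ to within $\delta_n^2$ and return $v_0$. Return zero if no tuple is feasible.

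**Algorithm 2 (Nested NPIV).** Obtain $\hat g$ from Algorithm 1 with classes $(\mathcal G,\mathcal F')$, depth $m_g$, $R=Y$ and $\eta=\delta_n$. Then obtain $\hat h$ with classes $(\mathcal H,\mathcal F)$, depth $m_h$, $R=\hat g(A)$ and $\eta=\delta_n^{r_g}$. Under Assumption 4, use $\eta=\delta_n$ in the second step too.

The adjoint equations are tested only against differences of hypotheses. We therefore need no closedness under $T^*$. We also need no convexity, and no regularized solution has to lie in the class.

## 4 Main result: Minimax mean square rates

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold, and the two constants $\kappa$ in Algorithm 2 are chosen large enough in turn. Then
$$\mathbb E\|\hat h-h_0\|^2\lesssim\delta_n^{2r_gr_h}.$$
If Assumption 4 also holds, then $\mathbb E\|\hat h-h_0\|^2\lesssim\delta_n^{2r_h}$.

**Theorem 2 (Lower bound).** For any two profiles there is $c>0$ with the following property. Let $J$ be an integer with $1\le J\le cn/\log n$. There are convex classes of step functions on $O(J)$ cells, and a family $\mathcal P$ of laws satisfying Assumptions 1–3 with $\delta_n^2=O(J\log(n)/n)$, such that
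$$\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E_P\|\hat h-h_0\|^2\ge c\,(J/n)^{r_gr_h}.$$
The infimum is over all estimators. If the laws must also satisfy Assumption 4, the same holds with the bound $c\,(J/n)^{r_h}$.

**Corollary 1 (The exceptional exponent).** Consider Example 1 with $\delta_n=n^{-\alpha}$ up to logarithms, where $\alpha\in(0,1/2]$. In the worst case over classes, the minimax mean square error is $n^{-2\alpha r(\beta_g)r(\beta_h)}$ up to logarithms, with $r$ given by (1). Under Assumption 4 it is $n^{-2\alpha r(\beta_h)}$.

The table shows the case $\alpha=1/2$ and $\beta_g,\beta_h\ge1$, omitting logarithms. The best rates of Meza and Singh are those in the first row, whatever the exponents.

| Exponents equal to two | In general | Under Assumption 4 |
|---|---|---|
| Neither | $n^{-1/4}$ | $n^{-1/2}$ |
| Only $\beta_g$ | $n^{-1/3}$ | $n^{-1/2}$ |
| Only $\beta_h$ | $n^{-1/3}$ | $n^{-2/3}$ |
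| Both | $n^{-4/9}$ | $n^{-2/3}$ |

Their faster rate also assumes relative completeness, relative alignment and a third source condition. We impose none of these.

**Why two is special.** The rate need not be monotone in $\beta$, because the models are not nested. If $h_0=(T^*T)^2w$ with $w\in\mathcal H$, then the source element of order two is $T^*Tw$, which may be very complex.

The mechanism appears in a block matrix,
$$\mathsf T=\begin{pmatrix}M&0&t\\0&s&t'\end{pmatrix},\qquad \mathsf h=(\mathsf h^\circ,\epsilon,0).\tag{3}$$
The first two blocks of columns represent the hypothesis class, and $s$ is small. The last column represents a function of the regressor that the sample cannot reveal. The data cannot determine the sign of $\epsilon$ when $s\epsilon$ is below the noise level $\delta_n$.

Suppose $\mathsf h=\mathsf T^\top\mathsf T\mathsf w$, where $\mathsf w$ is bounded and has last coordinate zero. Then $\epsilon=O(s^2)$ whatever the last column is, so an undetectable $\epsilon$ is $O(\delta_n^{2/3})$. For every other $\beta>1$, we construct a last column that permits $\epsilon\asymp s$. An undetectable $\epsilon$ can then be of order $\delta_n^{1/2}$.

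**Identification does not help.** The matrix (3) has a null space, but this is inessential.

**Proposition 1 (Complete instruments).** For large $n$, Theorem 2 remains true with $S$ and $T$ injective and with the spans of $\mathcal G$ and $\mathcal H$ dense in $\mathbb L_2$. The classes are then step functions plus a supremum norm ball of radius $O(n^{-2})$.

Because the spans are dense, it makes no difference whether adjoints are taken in $\mathbb L_2$ or in the closed span of the hypothesis class.

**Ridge solutions in the class.** The bias calculation of Meza and Singh uses an unconstrained first order condition, so it treats the population ridge solution as a member of the class. This is not among their stated assumptions, and Theorem 1 shows that their rate can be attained without it. If it is added, the model shrinks and Corollary 1 no longer applies. Saturation still occurs.

**Proposition 2 (Finitely many ridge iterates).** Let $k\ge1$ and $\beta_g,\beta_h>2k+2$, and let $\mu_g,\mu_h\downarrow0$ be any sequences. Add to Example 1 the requirement
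$$\{I-\mu_h^j(T^*T+\mu_hI)^{-j}\}h_0\in\mathcal H,\qquad j=1,\dots,k,$$
and its analogue for $g_0$. For large $n$, Theorem 2 holds with $r_g=r_h=(2k+1)/(2k+2)$.

With one ridge solution in the class, no amount of smoothness lifts the exponent of an equation above $3/4$. We do not claim a matching upper bound in this model.

## 5 Saturation in arbitrary models

Theorem 2 concerns the worst class. When only $h_0$ is assumed to be simple, a stronger statement holds model by model.

Fix $c_0\in(0,1)$. Call a law *regular* if

1. $P_{BC}\ge c_0\,P_B\otimes P_C$ as measures;
2. $h_0=T^*u$ for some $u$ with $|u|\le1$;
3. $\mathrm{var}\{h_0(B)\}\ge c_0$.

The second requirement is a source condition of order one.

Given a family $\mathcal P$ and $c_1>0$, let $\mathcal P^+$ consist of the laws of $(W,K)$ with the following properties. The law of $W$ is in $\mathcal P$. The variable $K$ is uniform on $[0,1)$ and independent of $B$. The operator $T_+h=\mathbb E\{h(B,K)\mid C\}$ satisfies $T_+T_+^*\ge c_1I$. Finally, the minimal norm solution of $T_+h=Ug_0$ is still $h_0(B)$.

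In $\mathcal P^+$ the second inverse problem is well posed. It satisfies the source condition of every order $\beta$, with $\|w\|\le c_1^{-\beta/2}$.

**Theorem 3 (Well posedness leaves the risk unchanged).** There is $c_1>0$, depending only on $c_0$, such that for every family $\mathcal P$ of regular laws and every $n$,
$$\inf_{\hat h}\sup_{P\in\mathcal P^+}\mathbb E_P\|\hat h-h_0\|^2=\inf_{\hat h}\sup_{P\in\mathcal P}\mathbb E_P\|\hat h-h_0\|^2.$$

The family $\mathcal P$ may be built from neural networks, kernel spaces or any other class of functions of $B$. Critical radii, closedness and the condition $h_0\in\mathcal H$ depend only on the law of $W$, so they pass unchanged to $\mathcal P^+$.

## 6 Discussion

When the operator is restricted only through closedness, the value of a higher order source condition depends on which transforms of the solution the analyst can model. Formula (2) gives the exact dependence. For the condition of Meza and Singh, it leaves room for improvement only at $\beta=2$.

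Our hard instances have conditional densities that oscillate rapidly in the regressor. A smoothness model for the operator would exclude them, and would be a substantive additional assumption. We have not removed the logarithmic gap between Theorems 1 and 2, and we have not studied lower bounds for functionals of $h_0$.

## Appendix A. Proof of Theorem 1

Write $\delta=\delta_n$. We use the following form of Foster and Syrgkanis (2023, Lemma 14). Let $\mathcal Q$ be uniformly bounded and star shaped about zero, with critical radius at most $\delta$, and let $\delta^2\gtrsim\{\log\log n+\log(1/\zeta)\}/n$. Then with probability $1-\zeta$, $|(\mathbb E_n-\mathbb E)q|\lesssim\delta\|q\|+\delta^2$ for all $q\in\mathcal Q$.

Take $\zeta=1/n$. Since $\mathcal D$ is uniformly bounded, with probability $1-1/n$,
$$|(\mathbb E_n-\mathbb E)(ff')|\lesssim\delta(\|f\|+\delta)\qquad\text{for all }f,f'\in\mathcal D.\tag{4}$$
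Taking $f'=f$ gives $\|f\|_n+\delta\asymp\|f\|+\delta$. We work on this event. Expectations of fitted functions are over a new observation.

**Lemma A.1 (One equation).** Suppose $v_0^*=h_0,v_2^*,\dots,v_{2m}^*\in\mathcal H$ satisfy $T^*Tv_{2j}^*=v_{2j-2}^*$. Suppose $v_{2m}^*=(T^*T)^{\gamma/2}w$ with $\gamma\in[0,1]$ and $\|w\|\le1$, and that $\|\mathbb E\{h_0(B)-R\mid C\}\|\lesssim\eta$. Put $\bar\beta=2m+\gamma$. For large enough $\kappa$, the output $\hat v_0$ of Algorithm 1 satisfies
$$\|T(\hat v_0-h_0)\|\lesssim\eta,\qquad\|\hat v_0-h_0\|\lesssim\eta^{\bar\beta/(\bar\beta+1)}.$$

*Proof.*

1. *Feasibility.* Put $v_{-1}^*=R$ and $v_{2j-1}^*=Tv_{2j}^*\in\mathcal F$ for $1\le j\le m$. Let $f\in\mathcal V_j-\mathcal V_j$. The moment $\mathbb E\{(v_{j+1}^*-v_j^*)f\}$ is zero for $j\ge0$ and $O(\eta\|f\|)$ for $j=-1$. By (4), $v^*$ is feasible when $\kappa$ is large enough.

2. *Error equations.* Let $\Delta_j=\hat v_j-v_j^*$ and $D_j=\|\Delta_j\|+\eta$. Then $\Delta_{-1}=0$, $D_{-1}=\eta$ and $\eta\le D_j\lesssim1$. Subtracting the constraints for the two feasible tuples and using (4),
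$$|\mathbb E\{(\Delta_{j+1}-\Delta_j)f\}|\lesssim\eta(\|f\|+\eta),\qquad f\in\mathcal V_j-\mathcal V_j,\quad-1\le j<2m.\tag{5}$$
For odd $j$, closedness allows $f=T\Delta_{j+1}$. Then $\|f\|^2=\mathbb E(\Delta_{j+1}f)\lesssim D_j(\|f\|+\eta)$, so
$$\|T\Delta_{j+1}\|\lesssim D_j.\tag{6}$$
The case $j=-1$ is the first claim.

3. *Interior positions.* For $0\le j<2m$,
$$\|\Delta_j\|^2=\mathbb E\{(\Delta_j-\Delta_{j+1})\Delta_j\}+\mathbb E\{(\Delta_j-\Delta_{j-1})\Delta_{j+1}\}+\mathbb E(\Delta_{j-1}\Delta_{j+1}).$$
Apply (5) at $j$ and at $j-1$, noting that $\mathcal V_{j+1}=\mathcal V_{j-1}$. The right side is $O(\eta D_j+D_{j-1}D_{j+1})$. Since $\eta^2\le D_{j-1}D_{j+1}$, we obtain
$$D_j^2\lesssim D_{j-1}D_{j+1}.\tag{7}$$

4. *Last position.* Near minimality gives $\mathbb E_n(\Delta_{2m}^2+2v_{2m}^*\Delta_{2m})\le\delta^2$. By (4), $D_{2m}^2\lesssim|\langle v_{2m}^*,\Delta_{2m}\rangle|+\eta D_{2m}$. Hölder's inequality for the spectral measure and (6) give
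$$|\langle v_{2m}^*,\Delta_{2m}\rangle|\le\|T\Delta_{2m}\|^\gamma\|\Delta_{2m}\|^{1-\gamma}\lesssim D_{2m-1}^\gamma D_{2m}^{1-\gamma}.$$
The term $\eta D_{2m}$ obeys the same bound. Hence $D_{2m}\lesssim D_{2m-1}^{\gamma/(\gamma+1)}$.

5. *Backward induction.* If $D_{j+1}\lesssim D_j^{a/(a+1)}$, then (7) gives $D_j\lesssim D_{j-1}^{(a+1)/(a+2)}$. Starting from $a=\gamma$, after $2m$ steps we have $D_0\lesssim\eta^{\bar\beta/(\bar\beta+1)}$. ∎

*Proof of Theorem 1.* Assumption 3 supplies $v_{2j}^*=(T^*T)^{-j}h_0$. Since $\|T\|_{\rm op}\le1$, the condition on $v_{2m}^*$ holds with $\gamma=\min(\beta-2m,1)$. The same is true for the first equation, where Lemma A.1 gives $\|S(\hat g-g_0)\|\lesssim\delta$ and $\|\hat g-g_0\|\lesssim\delta^{r_g}$.

In the second equation,
$$\|\mathbb E\{h_0(B)-\hat g(A)\mid C\}\|=\|U(\hat g-g_0)\|\lesssim\delta^{r_g}.$$
Lemma A.1 now gives $\|\hat h-h_0\|\lesssim\delta^{r_gr_h}$.

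Under Assumption 4, the positive operator $(S^*S+\mu I)^{-1/2}U^*U(S^*S+\mu I)^{-1/2}$ is similar to an operator of norm at most $\Lambda$. So $U^*U\le\Lambda(S^*S+\mu I)$ for all $\mu>0$. Hence $\|U(\hat g-g_0)\|\lesssim\delta$, and Lemma A.1 applies with $\eta=\delta$.

In both cases, the failure of (4) adds $O(1/n)$ to the risk. ∎

## Appendix B. Proof of Theorem 2

### B.1 The matrix model

**Lemma B.1 (Matrix model).** Fix a profile with exponent $r$. There is an integer $p\ge2$ such that, for every small enough $\eta>0$, there are a $p\times(p+1)$ matrix $\mathsf T$ and a vector $\mathsf h$ of the form (3), with $M$ square of size $p-1$, having these properties. Write $\mathsf G=\mathsf T^\top\mathsf T$.

(a) $\|\mathsf T\|_{\rm op}\le1/(2p+2)$ and $|\mathsf h^\circ|\ge1/2$.

(b) $\mathsf h\perp\ker\mathsf T$ and $|\mathsf G^{-\beta/2}\mathsf h|=O(1)$. For each $\phi\in\Phi$, the vector $\phi(\mathsf G)\mathsf h$ is $O(1)$ and has last coordinate zero.

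(c) $s\epsilon=\eta$ and $\epsilon\gtrsim\eta^r$. Both $s$ and $\epsilon$ are positive and tend to zero with $\eta$.

*Proof.* It suffices to obtain (a) and (b) for each small $s>0$, with $\epsilon(s)$ continuous and $s^{\bar\beta}\lesssim\epsilon(s)=o(1)$. The intermediate value theorem then gives $s\lesssim\eta^{1/(\bar\beta+1)}$ with $s\epsilon(s)=\eta$, and (c) follows.

If $\beta<2m+1$, take $p=2$, $M=1/6$, $t=t'=0$ and $\mathsf h=(1,s^\beta,0)$. Property (b) holds because $s^\beta\phi(s^2)$ is bounded.

Now let $\beta\ge2m+1$.

1. *Nodes and weights.* Put $p=\dim\mathrm{span}(\Phi)+1$. A basis of $\mathrm{span}(\Phi)$, together with $\lambda^{-m-1}$, is linearly independent. By analyticity it remains so on $(0,(2p+2)^{-2}]$. Hence this interval contains points $\lambda_1,\dots,\lambda_p$ at which the evaluation matrix is invertible. Choose $\nu\in\mathbb R^p$ with
$$\sum_i\nu_i\phi(\lambda_i)=0\quad(\phi\in\Phi),\qquad\sum_i\nu_i\lambda_i^{-m-1}=1.\tag{8}$$

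2. *Operator and solution.* Let
$$\mathsf T=\big(\mathrm{diag}(\lambda_i^{1/2}),\ 0\big),\qquad\mathsf h=(1,\dots,1,0).$$
Neither depends on $s$, so the norm bounds on $\mathsf T$ and in (b) hold. The vectors $\phi(\mathsf G)\mathsf h=(\phi(\lambda_1),\dots,\phi(\lambda_p),0)$ span a space $V_0$ of dimension $p-1$, which contains $\mathsf h$.

3. *The weak direction.* For small $s$, define
$$q_i=\frac{\nu_i}{\lambda_i-s^2},\qquad a=s\Big(\sum_i\lambda_iq_i^2\Big)^{-1/2},\qquad e=\big(aq,\ \sqrt{1-a^2|q|^2}\big).$$
Then $a\asymp s$, $|e|=1$ and $|\mathsf Te|=s$. Let $V=V_0+\mathbb Re$, which has dimension $p$. By (8),
$$\langle e,(\mathsf G-s^2I)\phi(\mathsf G)\mathsf h\rangle=a\sum_i\nu_i\phi(\lambda_i)=0\qquad(\phi\in\Phi).$$
Also $\langle e,(\mathsf G-s^2I)e\rangle=0$. Therefore
$$\langle\mathsf Te,\mathsf Tv\rangle=s^2\langle e,v\rangle\qquad\text{for all }v\in V.\tag{9}$$

4. *Its coefficient.* The set $\Phi$ contains $\lambda^{-1},\dots,\lambda^{-m}$. Expanding a geometric series and using (8),
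$$\epsilon:=\langle e,\mathsf h\rangle=a\sum_{j\ge0}s^{2j}\sum_i\nu_i\lambda_i^{-j-1}=as^{2m}\{1+O(s^2)\}\asymp s^{2m+1}.$$

5. *Coordinates.* In $\mathbb R^{p+1}$, take an orthonormal basis of $V\cap e^\perp$, then $e$, then a unit normal to $V$. In $\mathbb R^p$, take an orthonormal basis ending with $\mathsf Te/s$. By (9), $\mathsf T$ and $\mathsf h$ have the form (3) in these bases. Each $\phi(\mathsf G)\mathsf h$ lies in $V$, so its last coordinate vanishes. Finally, $|\mathsf h^\circ|^2=p-\epsilon^2\ge1/4$. ∎

### B.2 Concealing a regressor

**Lemma B.2 (Concealment).** Let $(W,Z)$ be jointly distributed, with $Z$ uniform on $[0,1)$ and independent of the component $B$ of $W$. Let $N$ be uniform on $\{0,\dots,L-1\}$ and independent of $(W,Z)$. For a key $\pi\in[0,1)^L$, put
$$K=\frac{N+\{(Z+\pi_N)\bmod1\}}{L}.$$

(i) For each key, $K$ is uniform on $[0,1)$ and independent of $B$.

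(ii) For each key, $\mathbb L_2(B,Z)\subset\mathbb L_2(B,K)$. Conditional expectation given any component of $W$ vanishes on the orthogonal complement of this subspace.

(iii) Draw the key uniformly, and then draw $n$ independent copies of $(W,K)$. The resulting law is within $n^2/L$ in total variation of the law in which the $K_i$ are independent uniforms, independent of the $W_i$.

*Proof.* Part (i) holds because rotation preserves the uniform law. For (ii), $K$ is a bijective function of $(Z,N)$. A function orthogonal to $\mathbb L_2(B,Z)$ averages to zero over $N$, which is independent of $(W,Z)$.

For (iii), the $N_i$ are distinct with probability at least $1-n^2/L$. Given distinct $N_i$, the shifts $\pi_{N_i}$ are independent uniforms. The shifted $Z_i$ are then independent uniforms, independent of the $W_i$. ∎

Suppose the target is a function of $B$ bounded by one. By (i), averaging an estimate over its argument $K$ and clipping it to $[-1,1]$ does not increase its loss. The loss is then at most four. Apply (iii) and let $L\to\infty$. Since randomization does not help under a convex loss, we conclude:

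> (★) The minimax risk over a family that includes all $L$ and all keys is at least the minimax risk when only $W$ is observed.

The same argument applies when a second variable is concealed in $A$ with an independent key.

### B.3 The statistical model

*Proof of Theorem 2.*

1. *One equation.* Let $\Omega=\{1,\dots,J\}\times\{\pm1\}$. For $\omega\in\{\pm1\}^J$ and $\rho=(j,\sigma)\in\Omega$, put $\chi_\omega(\rho)=\omega_j\sigma$. Let $\iota(\rho,\rho')=2J\cdot1\{\rho=\rho'\}-1$. Under the uniform law, the kernel $\iota$ annihilates constants and reproduces functions with mean zero.

   The regressor is $(x,\rho,\xi)\in\{\pm1\}^{p-1}\times\Omega\times\{\pm1\}$. The instrument is $(z,\rho')\in\{\pm1\}^{p-1}\times\Omega$. Given a matrix from Lemma B.1, define their density with respect to the uniform law by
$$d_\omega=1+z^\top Mx+s\,\iota(\rho,\rho')+\xi\{z^\top t+t'\chi_\omega(\rho')\}.\tag{10}$$
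Put $\mathsf x_\omega=(x,\chi_\omega(\rho),\xi)$ and $\mathsf z_\omega=(z,\chi_\omega(\rho'))$. The second and fourth terms of (10) sum to $\mathsf z_\omega^\top\mathsf T(x,0,\xi)$, which is at most $1/2$ in absolute value by (a). So $d_\omega\ge1/2-s\ge1/4$.

   Both marginals are uniform, so $\mathsf x_\omega$ and $\mathsf z_\omega$ each have orthonormal coordinates. Direct integration gives
$$\mathbb E(v^\top\mathsf x_\omega\mid z,\rho')=(\mathsf Tv)^\top\mathsf z_\omega,\qquad\mathbb E(u^\top\mathsf z_\omega\mid x,\rho,\xi)=(\mathsf T^\top u)^\top\mathsf x_\omega.$$
Thus the span of the coordinates of $\mathsf x_\omega$ is invariant under $T^*T$, which acts there as $\mathsf G$. By (b), the function $\mathsf h^\top\mathsf x_\omega$ is orthogonal to $\ker T$ and has a source element of norm $O(1)$. Its transforms by the filters in $\Phi$ are bounded and do not depend on $\xi$.

   Averaging (10) over $\xi$ removes all dependence on $\omega$.

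2. *Two equations.* Let $\eta^2=J/(12n)$, which is small when $c$ is small. Apply Lemma B.1 to the first profile at level $\eta$, obtaining $(M_1,s_1,\mathsf g^\circ,\epsilon_1)$. Apply it to the second profile at level $\epsilon_1$, obtaining $(M_2,s_2,\mathsf h^\circ,\epsilon_2)$. Then
$$s_1\epsilon_1=\eta,\qquad s_2\epsilon_2=\epsilon_1,\qquad\epsilon_2\gtrsim\eta^{r_gr_h}.$$
Let $d_\omega^S$ and $d_\omega^T$ be the corresponding densities (10) for $(A,C')$ and $(B,C)$. Subscripts on $x,z,\rho,\xi$ indicate the variable to which they belong. For constants $a_1,a_2\in(0,1)$, set
$$g_0=a_1\{x_A^\top\mathsf g^\circ+\epsilon_1\chi_\omega(\rho_A)\},\qquad h_0=a_2\{x_B^\top\mathsf h^\circ+\epsilon_2\chi_\omega(\rho_B)\}.$$
Give $(A,C)$ the density
$$d^U=1+\frac{a_2}{a_1}\left\{\frac{(x_A^\top\mathsf g^\circ)(z_C^\top M_2\mathsf h^\circ)}{|\mathsf g^\circ|^2}+\iota(\rho_A,\rho_C)\right\}.$$
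Choose $a_1$ small, and then $a_2/a_1$ small. This makes $d^U$ positive, all filter transforms of $g_0$ and $h_0$ bounded by $1/2$, and both source elements of norm at most one. We have
$$Sg_0=a_1\{z_{C'}^\top M_1\mathsf g^\circ+\eta\chi_\omega(\rho_{C'})\},\qquad Ug_0=a_2\{z_C^\top M_2\mathsf h^\circ+\epsilon_1\chi_\omega(\rho_C)\}=Th_0.$$

   With $Y\in\{\pm1\}$, define the joint density
$$(1+y\,Sg_0)\,d_\omega^S\,d^U\,d_\omega^T.\tag{11}$$
This is a Markov chain $Y-C'-A-C-B$. Since the three pair densities have uniform marginals, they are the pair marginals of (11). So $g_0$ and $h_0$ are the minimal norm solutions.

3. *Classes and concealment.* Let $\mathcal G$ and $\mathcal H$ be all functions of $(x_A,\rho_A)$ and of $(x_B,\rho_B)$ bounded by one. Let $\mathcal F'$ and $\mathcal F$ be all functions of $C'$ and of $C$ bounded by two. Assumptions 2 and 3 hold, as does closedness in the form of Meza and Singh.

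   Each class has $O(J)$ cells. So $\mathcal Q$ has a supremum norm net of radius $O(1/n)$ and log cardinality $O(H)$, where $H=J\log n$. Bernstein's maximal inequality bounds its local Rademacher complexity at radius $\delta$ by $O(\delta\sqrt{H/n}+H/n)$. Hence Assumption 1 holds with $\delta_n^2=O(H/n)$.

   Replace each of $\xi_A,\xi_B$ by a variable $Z$, drawn uniformly from the left or right half of $[0,1)$ according to the sign. Then conceal each $Z$ by Lemma B.2. Both operations extend $S$, $U$ and $T$ by zero, so the assumptions and solutions are unchanged. Let $\mathcal P$ contain these laws for all $\omega$, $L$ and keys.

4. *Testing.* By (★), it suffices to bound the risk when $\xi_A$ and $\xi_B$ are unobserved. After averaging them out of (11), only the first factor depends on $\omega$.

   Flipping $\omega_j$ changes the conditional mean of $Y$ by at most $2\eta$, on an event of probability $1/J$. That mean lies in $[-1/2,1/2]$. The Kullback–Leibler divergence between the two samples is therefore at most $16n\eta^2/(3J)\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$.

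   We finish with Assouad's argument. Under the uniform prior on $\omega$, every guess of $\omega_j$ errs with probability at least $1/4$. The function $h_0$ has coefficients $a_2\epsilon_2\omega_j/\sqrt J$ on $J$ fixed orthonormal functions. Summing the errors in these coefficients, every estimator has Bayes risk at least
$$a_2^2\epsilon_2^2/4\gtrsim(J/n)^{r_gr_h}.$$

5. *Relative well posedness.* Apply Lemma B.1 to the second profile at level $\eta$, and define $d_\omega^T$ and $h_0$ as before. Set $A=C'=C$ and $g_0=Th_0$, and use the density $(1+y\,g_0)d_\omega^T$. Then $S=U=I$, so Assumption 4 holds.

   Let $\mathcal G$ be all functions of $C$ bounded by one. Since $\phi(S^*S)g_0=\phi(1)g_0$, Assumption 3 holds for small $a_2$. Steps 3 and 4, with only $\xi_B$ concealed, give the bound $a_2^2\epsilon_2^2/4\gtrsim(J/n)^{r_h}$. ∎

## Appendix C. Proof of Theorem 3

An estimator may ignore $K$, so the left side is at most the right side. For the converse, fix a regular law $P$. By Lemma B.2 and (★), it suffices to construct one variable $Z$ with the properties required of $K$.

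1. *Construction.* Let $P_b$ be the law of $C$ given $B=b$, so that $P_b\ge c_0P_C$ for almost every $b$. Put $u_b=u-h_0(b)$ and $\sigma_b^2=\int u_b^2\,dP_b$. Then $\int u_b\,dP_b=0$, $|u_b|\le2$, and
$$\sigma_b^2\ge c_0\,\mathrm{var}(u)\ge c_0\,\mathrm{var}(h_0)\ge c_0^2.$$
Draw $B$, and draw $Z$ uniformly and independently. Let $\tilde C$ be a measurable function of $(B,Z)$ whose law given $B$ is $P_B$; here the subscript denotes the conditioning value. With $\tau=c_0^2/8$, draw $C$ given $B=b$ and $Z$ from
$$\tau\,\mathrm{Dirac}_{\tilde C}(dc)+\left\{1-\tau-\tau\frac{u_b(\tilde C)u_b(c)}{\sigma_b^2}\right\}P_b(dc).$$
The factor in braces is at least $1/2-\tau>0$, and the total mass is one. Averaging over $Z$ returns $P_b$. Draw the remaining variables from their law given $(B,C)$ under $P$. Then $W$ has law $P$.

2. *The adjoint.* For $f\in\mathbb L_2(C)$, let $R_bf$ be the residual from the least squares regression of $f$ on $(1,u)$ under $P_b$. Integrating $f$ against the measure above gives, at $B=b$,
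$$T_+^*f=(T^*f)(b)+\tau(R_bf)(\tilde C).$$
In particular $T_+^*u=h_0(B)$. So $h_0(B)$ solves the equation and is orthogonal to $\ker T_+$. It is therefore the minimal norm solution.

3. *The spectral gap.* Write $f=f_1+f_2$, with $f_1\in\mathrm{span}(1,u)$ and $f_2$ orthogonal to that span in $\mathbb L_2(C)$. The residual has conditional mean zero, and $P_b\ge c_0P_C$. Hence
$$\|T_+^*f\|^2\ge\|T^*f\|^2+\tau^2c_0\|f_2\|^2.$$
If $f_1=a+a'(u-\mathbb Eu)$, then $\|T^*f_1\|^2=a^2+a'^2\,\mathrm{var}(h_0)\ge c_0\|f_1\|^2$. So $\sqrt{c_0}\,\|f_1\|\le\|T^*f\|+\|f_2\|$.

   Thus $\|f_1\|$ and $\|f_2\|$ are both bounded by multiples of $\|T_+^*f\|$ that depend only on $c_0$. This is the required inequality $T_+T_+^*\ge c_1I$. ∎

## Appendix D. Proofs of propositions and the corollary

*Proof of Corollary 1.* Combine Theorem 1 with Theorem 2 at $J=\lceil n^{1-2\alpha}\rceil$.

Meza and Singh allow $w_h$ to have a component in $\ker T$, and the upper bound covers that case too. For $\beta=2$, apply Lemma A.1 with $m=1$, $v_2^*=w_h$ and $\gamma=0$. For $\beta\ne2$, apply it with $m=0$ and $\gamma=\min(\beta,1)$. The first equation is treated in the same way. ∎

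*Proof of Proposition 1.* Take a law from the proof of Theorem 2, after concealment. The space $(\ker T)^\perp$ is spanned by finitely many bounded functions. So there are bounded functions $u_1,u_2,\dots$ whose span is dense in $\ker T$. They have mean zero, because $\mathbb Eu_j=\mathbb E(Tu_j)$.

Append a uniform coordinate $\zeta\in[0,1)$ to $C$. Add to the density of $(B,C)$ the kernel
$$\sum_{j\ge1}\tau_ju_j(B)\cos(2\pi j\zeta),\qquad\tau_j>0,\qquad\sum_j\tau_j\|u_j\|_\infty\le n^{-2}.$$
The density stays positive and keeps uniform marginals. The added operator vanishes on $(\ker T)^\perp$, is injective on $\ker T$, and has range orthogonal to that of $T$. So the new operator is injective, while $Th_0$ and all spectral transforms of $h_0$ are unchanged. Treat $S$ in the same way, unless it is the identity.

Enlarge the hypothesis classes by the supremum norm ball of radius $n^{-2}$, and the test classes by the ball of radius $4n^{-2}$. This restores closedness, makes the spans dense, and preserves the covering bound.

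The law of the sample moves by $O(1/n)$ in total variation. The risk of a clipped estimator therefore changes by $O(1/n)$, which is negligible because $r_g,r_h<1$. ∎

*Proof of Proposition 2.* We modify Lemma B.1 for each equation, writing $\mu$ for its regularization level. Take the nodes for $\Phi=\{1,\lambda^{-1},\dots,\lambda^{-k},\lambda^{-\beta/2}\}$, which has depth $k$. The required filters are bounded on these nodes, uniformly in $\mu$. They have the same span as $\lambda^{-\beta/2}$ and $(\lambda+\mu)^{-j}$, $0\le j\le k$.

Replace (8) by the requirements that $\nu$ annihilate this span and that $\sum_i\nu_i(\lambda_i+\mu)^{-k-1}=1$. As $\mu\to0$, this linear system tends to the invertible system (8). So $|\nu|\asymp1$ for small $\mu$.

Steps 2, 3 and 5 are unchanged. In step 4, expand $(\lambda-s^2)^{-1}=\sum_{j\ge0}(s^2+\mu)^j(\lambda+\mu)^{-j-1}$ to obtain
$$\epsilon=a(s^2+\mu)^k\{1+O(s^2+\mu)\}.$$
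Hence $s^{2k+1}\lesssim\epsilon\lesssim s$, uniformly in small $\mu$. The lemma holds with $r=(2k+1)/(2k+2)$, and Appendix B.3 applies as written. ∎
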